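\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Arbitrarily Small Noise Separates Random Order\\ from I.I.D.\ Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization in random order, with individual losses that may be non-convex and a sum that is (strongly) convex. \citet{sherman2021} showed that this model admits the regret rates of i.i.d.\ losses. The i.i.d.\ rates survive when the learner sees only an unbiased noisy copy of each loss. We prove that the random order rates do not. At every positive noise level, the minimax regret for Lipschitz losses jumps from $\Theta(\sqrt T)$ to $\Theta(T^{2/3})$ in the convex case, and from $\Theta(\log T)$ to $\Theta(T^{1/3})$ in the strongly convex case. For $\beta$-smooth losses and constant noise level, we determine the minimax regret up to constant factors. It is $\min\{\sqrt{(1+\beta)T},T^{2/3}\}$ and $\log T+\min\{\kappa^2/T,T^{1/3}\}$ respectively, where $\kappa$ is the condition number. The lower bounds hold in polynomial dimension, for learners that see each noisy function in full and have unlimited memory and computation. The upper bounds are attained by a symmetrized form of stochastic gradient descent.
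\end{abstract}

\section{Introduction}

In online optimization, a learner picks a point of a convex set in each of $T$ rounds, suffers a loss, and is compared with the best fixed point. \citet{garber2020} asked what can be achieved when only the \emph{sum} of the losses is convex. Sublinear regret is then impossible in adversarial order, but they showed that it is possible when adversarially chosen losses arrive in uniformly random order.

\citet{sherman2021} went on to show that random order is essentially as benign as i.i.d.\ sampling. For $G$-Lipschitz, $\beta$-smooth losses with a $\lambda$-strongly convex average, their ReservoirSGD algorithm has regret $O((G^2/\lambda)\log T)$ in any dimension, plus a term polynomial in $\beta$. For a convex average it has regret $\widetilde O(\sqrt T)$, with a factor polynomial in $\beta$. Apart from the dependence on $\beta$ and a logarithm, these are the rates of stochastic gradient descent (SGD) on i.i.d.\ losses.

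The i.i.d.\ guarantees have one more property: they tolerate unbiased noise, because noisy copies of i.i.d.\ losses are again i.i.d. One would like the same in random order, for example when each member of a fixed population is measured once, with some error. There is a reason for doubt. ReservoirSGD imitates sampling with replacement by replaying stored losses, and replaying a noisy copy also replays its noise. We show that no algorithm can get around this difficulty, and we determine its cost.

\subsection{Our results}

We keep the game and the regret of \citet{sherman2021} and change only the feedback. After each round the learner receives a random function whose mean is the loss of that round, and whose gradient has variance at most $\sigma^2G^2$ at each point. Let $D$ be the diameter of the domain and $\kappa=\beta/\lambda$. Our first result places no bound on $\beta$.

\begin{theorem*}[informal]
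For every $\sigma>0$, the minimax regret is $\Theta(GD\,T^{2/3})$ for a convex average loss and $\Theta((G^2/\lambda)\,T^{1/3})$ for a strongly convex one. The constants do not depend on $\sigma$.
\end{theorem*}

Neither random order nor noise causes this on its own, as Table~\ref{tab} shows. The exact-feedback entry for random order follows by combining known tools; we verify it in Appendix~\ref{app:exact} for comparison.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & exact feedback & noisy feedback\\ \hline
i.i.d.\ losses \rule{0pt}{2.6ex} & $\sqrt T$ \ / \ $\log T$ & $\sqrt T$ \ / \ $\log T$\\
random order & $\sqrt T$ \ / \ $\log T$ & $T^{2/3}$ \ / \ $T^{1/3}$
\end{tabular}
\caption{Minimax regret for Lipschitz losses with a convex / strongly convex average.}
\label{tab}
\end{table}

Under noise, then, the i.i.d.\ rates require a smoothness assumption. Our second result says how much smoothness is needed.

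\begin{theorem*}[informal]
For $\beta$-smooth losses and any constant $\sigma>0$, the minimax regret in the convex and strongly convex cases is, respectively,
\[
\Theta\Big(GD\min\Big\{\sqrt{(1+\beta D/G)\,T},\;T^{2/3}\Big\}\Big)
\quad\text{and}\quad
\Theta\Big(\frac{G^2}{\lambda}\Big(\log T+\min\Big\{\frac{\kappa^2}{T},\;T^{1/3}\Big\}\Big)\Big).
\]
\end{theorem*}

Both statements follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. In particular, the best bound of the form $O((G^2/\lambda)(\log T+A(\kappa)))$ has $A(\kappa)=\Theta(\sqrt\kappa)$, with the worst horizon at $T\approx\kappa^{3/2}$.

There is also an offline consequence (Corollary~\ref{cor:offline}). Suppose we minimize a convex population risk given $T$ independent Lipschitz losses, not necessarily convex. The minimax excess risk is $\Theta(T^{-1/2})$ if they are identically distributed, and $\Theta(T^{-1/3})$ if they need not be.

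We leave two questions open. For finite $\beta$, our bounds do not match as $\sigma\to0$. Also, our algorithm for the smooth regime takes exponential time, whereas the rates $T^{2/3}$ and $T^{1/3}$ are attained by ordinary SGD with early stopping.

\subsection{Overview of techniques}

In the lower bound, the decision is a pair $w=(x,y)$. The average loss behaves like
\[
\epsilon\norm w^2-\ip{\bar b}{x}-\ip{\bar b}{x}\ip{e^{k^*}}{y},
\]
where $\norm{\bar b}\approx\epsilon$ and $e^{k^*}$ is one of exponentially many known directions. A learner that does not find $k^*$ loses $\Omega(\epsilon)$ per round. With i.i.d.\ data, SGD aligns $x$ with $\bar b$ and then follows the resulting slope along $e^{k^*}$.

We hide this slope. Each feedback function contains two vectors, $b$ and $c$. After scaling, both are unbiased estimates of $\bar b$. They are positively correlated through the datapoint and negatively correlated through the noise. When each datapoint is seen once, the two effects cancel exactly, and \emph{all the observed $b$'s are independent of all the observed $c$'s}. We let $c$ govern the slope along $e^{k^*}$ near $y=0$, and let $b$ govern it farther out. The two agree on average, so the average loss stays convex. A point $x$ computed from the $b$'s, however, is uncorrelated with the $c$'s and shows no slope.

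A learner that sees whole functions could still inspect this structure directly. We therefore add decoy copies of it along a sparse random set of directions. They rarely affect any fixed point, and by the independence above they look exactly like the true copy.

For the upper bound, we follow \citet{sherman2021} in bounding the bias of random order sampling by average stability. They derive stability from contraction of the gradient step. We instead average each step over the choice of which loss arrived last. The averaging decreases the squared distance to the optimum by an amount proportional to the squared instability, and this decrease pays for the bias.

\subsection{Related work}

The closest works are those of \citet{garber2020} and \citet{sherman2021}. Later work on regret in random order gives variance-dependent bounds for convex losses \citep{sachs2022} and reductions based on average sensitivity \citep{dong2023,sakaue2026}. \citet{bernasconi2025} exhibit a particular algorithm that succeeds on i.i.d.\ inputs and fails in random order, and they recover the i.i.d.\ rates in random order for several problems. To our knowledge, no lower bound above the i.i.d.\ rates was known under cumulative convexity in random order, with or without noise.

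Taking one sample from each of several distributions in random order is the input model of the prophet secretary problem \citep{esfandiari2017}. \citet{garg2023} show that one sample per distribution is worse than i.i.d.\ sampling for \emph{testing} properties of the average distribution, though not for learning it in total variation. We obtain a separation for risk minimization. \citet{cesabianchi2011} prove impossibility results for learning from one noisy copy of each example. Their noise enters the argument of a nonlinear loss, whereas ours leaves the loss unbiased.

Several of our tools have known origins. Spurious directions that appear in every sample were used against empirical risk minimization by \citet{shalev2010}, and packed into polynomial dimension by \citet{feldman2016}. Flat regions that conceal a direction are standard in oracle lower bounds \citep{woodworth2016}. Our intuition that an accurate estimate must correlate with the noise in its sample comes from work on memorization \citep{attias2024}. The stabilizing effect of averaging over subsamples is the principle behind bagging \citep{breiman1996,soloff2024}.

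\section{Setup: Random Order with Noisy Feedback}

Let $W\subseteq\R^d$ be closed and convex with diameter at most $D$, and let $\Pi$ be the projection onto $W$. There are $T\ge2$ datapoints $z\in[T]$. Each has a distribution $\D_z$ over continuously differentiable functions on $W$. Define
\[
f(w;z)=\E_{h\sim\D_z}h(w),\qquad F(w)=\frac1T\sum_{z\in[T]}f(w;z),\qquad w^*\in\arg\min_WF .
\]
The datapoints arrive in a uniformly random order $z_1,\dots,z_T$. In round $t$ the learner plays $w_t\in W$, suffers $f(w_t;z_t)$, and observes only a function $h_t\sim\D_{z_t}$. The draws are independent given the order. The learner knows $T$, $W$ and the parameters below, and may store and inspect $h_t$ without restriction. Its regret is
\[
\Reg_T=\E\sum_{t=1}^T\big(f(w_t;z_t)-f(w^*;z_t)\big)=\sum_{t=1}^T\E f(w_t;z_t)-TF(w^*).
\]

\begin{assumption}[Regularity]\label{a:reg}
Every feedback function $h$ has $\norm{\nabla h}\le G$ on $W$, and $\nabla h$ is $\beta$-Lipschitz. We allow $\beta=\infty$.
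\end{assumption}
\begin{assumption}[Cumulative convexity]\label{a:cvx}
$F$ is $\lambda$-strongly convex for some $0\le\lambda\le\beta$. If $\lambda>0$, we write $\kappa=\beta/\lambda$.
\end{assumption}
\begin{assumption}[Noise level]\label{a:noise}
$\E_{h\sim\D_z}\norm{\nabla h(w)-\nabla f(w;z)}^2\le\sigma^2G^2$ for all $w\in W$ and $z\in[T]$.
\end{assumption}

The losses $f(\cdot;z)$ inherit Assumption~\ref{a:reg}. The case $\sigma=0$ is the model of \citet{sherman2021}, while $\sigma=1$ is no restriction. Asymptotic notation hides only universal constants from here on.

\section{Hiding a Descent Direction}\label{sec:tools}

This section develops the two analytic ingredients of the lower bound. Fix $0<\gamma\le1/100$ and $\tau\ge1$, and put
\[
\delta=\frac{\gamma}{2\tau},\qquad \Delta=\frac{\delta^2}{3}.
\]

\subsection{Switching between two estimates of a slope}

Choose $C^\infty$ functions $\alpha,\theta,\chi,p:\R\to\R$ with the following properties.
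\begin{itemize}[nosep]
\item $\alpha(0)=0$ and $0\le\alpha'\le1$. Moreover, $\alpha'(v)=1$ if $2\gamma\le|v|\le2$, and $\alpha'(v)=0$ if $|v|\le\gamma$ or $|v|\ge3$.
\item $0\le\theta'\le1$, with $\theta=0$ on $(-\infty,-3]$, $\theta'=1$ on $[-2,3]$, and $\theta'=0$ on $[4,\infty)$.
\item $0\le\chi'\le2$, with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$.
\item $0\le p''\le1/\gamma$, with $p=0$ on $(-\infty,0]$ and $p(A)=A-\gamma$ for $A\ge2\gamma$.
\end{itemize}
Thus $|\alpha|\le3$, and $|\alpha(v)-v|\le2\gamma$ on $[-2,2]$. Also $0\le\theta\le7$, with $\theta\ge1$ on $[-1,\infty)$. The function $p$ is a smoothed positive part, with $0\le p'\le1$. Define
\begin{align*}
A(u,v)&=\alpha(v)+\tanh u-\gamma\theta(v),\\
\Lambda(a,u,v)&=\alpha(v)-p(A(u,v))+\chi(v)(\tanh u-a),\\
\ell(a,s,r)&=\int_0^r\Lambda(a,\tau s,\tau r')\,dr' .
\end{align*}
We have $A<0$ for $v\le-2$, and $A\ge1-9\gamma>2\gamma$ for $v\ge2$. Hence
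\begin{equation}\label{eq:cases}
\Lambda(a,u,v)=\begin{cases}
\alpha(v), & v\le-2,\\
\alpha(v)-p(A(u,v)), & |v|\le2,\\
\gamma(1+\theta(v))-(1-\chi(v))\tanh u-\chi(v)\,a, & v\ge2.
\end{cases}
\end{equation}
Up to $O(\gamma)$, the middle line equals $\min\{v,-\tanh u\}$. So the slope of $\ell$ in $r$ is first governed by $u=\tau s$ and then handed over to $a$. Subscripts on $\Lambda$ and $\ell$ denote partial derivatives.

\begin{lemma}\label{lem:reg}
The function $\ell$ is $C^\infty$, is affine in $a$, and vanishes when $\norm{(s,r)}\le2\delta$. For $|a|\le2$,
\[
|\ell|\le3|r|,\quad|\ell_a|\le|r|,\quad|\ell_r|\le3,\quad|\ell_s|\le5,\quad|\ell_{ss}|\le18\tau,\quad\norm{\nabla^2\ell}=O(\tau).
\]
\end{lemma}
\begin{proof}
If $|u|,|v|\le\gamma$, then $\alpha(v)=\chi(v)=0$ and $A\le0$, so $\Lambda=0$. This gives the vanishing claim. By \eqref{eq:cases}, for $|a|\le2$ we have $|\Lambda|\le3$, $|\Lambda_u|\le1$ and $|\Lambda_v|=O(1)$, and $\Lambda_u=0$ unless $v\in[-2,3]$. The first derivatives of $\ell$ are
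\[
\ell_r=\Lambda,\qquad \ell_s=\int_0^{\tau r}\Lambda_u\,dv,\qquad \ell_a=-\int_0^r\chi(\tau r')\,dr',
\]
and the second derivatives are
\begin{equation}\label{eq:second}
\ell_{rr}=\tau\Lambda_v,\quad\ell_{rs}=\tau\Lambda_u,\quad\ell_{ra}=-\chi(\tau r),\quad\ell_{aa}=\ell_{as}=0,\quad\ell_{ss}=\tau\int_0^{\tau r}\Lambda_{uu}\,dv .
\end{equation}
Only $\ell_{ss}$ needs further argument. Since $|\tanh'|,|\tanh''|\le1$, we have $|\Lambda_{uu}|\le p''(A)+1$ for $v\in[-2,3]$. Further, $p''(A)\ne0$ requires $|v|\le2$ and $0\le A\le2\gamma$, which forces $v+\tanh u\in[-2\gamma,11\gamma]$. Therefore $\int_\R|\Lambda_{uu}|\,dv\le13+5$.
\end{proof}

The handover makes $\ell$ far from convex. The next lemma shows that it costs almost no convexity on average, provided the two estimates have the same mean.

\begin{lemma}\label{lem:avg}
Let $b,c$ be bounded random vectors with $\E b=\tau\E c=\bar b$. Suppose that $\E\ip{\tau c}{x}^2\le\nu\norm x^2$ for all $x$, where $\nu\le\gamma/2$. Let $\bar\ell(x,r)=\E\,\ell(\ip bx,\ip cx,r)$. Then for $\norm x\le1$:
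\begin{enumerate}[label=(\roman*),nosep]
\item $\nabla^2\bar\ell(x,r)\succeq-\big(\norm{\bar b}+3\nu/(\gamma\tau)\big)I$ for all $r$;
\item $\bar\ell(x,r)\le r\,(8\gamma-\ip{\bar b}x)$ for all $r\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=\ip bx$ and $u=\ip{\tau c}x$, so that $\E a=\E u$ and $\E u^2\le\gamma/2$. We claim that for each fixed $v$,
\begin{equation}\label{eq:key}
\E\Lambda_v(a,u,v)\ge\frac\gamma2\,\E\Lambda_u(a,u,v)^2 .
\end{equation}
If $v\le-2$ or $v\ge3$, then $\Lambda_u=0\le\Lambda_v$. If $|v|\le2$, then $|\Lambda_u|\le p'(A)\le1$, and so
\[
\Lambda_v=\alpha'(v)(1-p'(A))+\gamma p'(A)\ge\gamma\Lambda_u^2 .
\]
If $2\le v\le3$, we use $\E a=\E u$ and $|\tanh u-u|\le u^2/2$ to get
\[
\E\Lambda_v=\gamma+\chi'(v)\,\E[\tanh u-u]\ge\gamma-\E u^2\ge\gamma/2 .
\]
Since $|\Lambda_u|\le1$, this proves \eqref{eq:key}.

For (i), fix a direction $(\dot x,\dot r)$ and let $\dot s=\ip c{\dot x}$. By \eqref{eq:second}, the second derivative of $\bar\ell$ in this direction is
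\[
\E\big[\ell_{ss}\dot s^2+2\tau\Lambda_u\dot s\dot r+\tau\Lambda_v\dot r^2\big]-2\chi(\tau r)\ip{\bar b}{\dot x}\dot r .
\]
We have $2|\Lambda_u\dot s\dot r|\le\frac\gamma2\Lambda_u^2\dot r^2+\frac2\gamma\dot s^2$. By \eqref{eq:key}, the expectation is therefore at least
\[
-\tau(18+2/\gamma)\,\E\dot s^2\ge-\frac{3\nu}{\gamma\tau}\norm{\dot x}^2 .
\]
The remaining term is at least $-\norm{\bar b}(\norm{\dot x}^2+\dot r^2)$.

For (ii), \eqref{eq:key} shows that $\E\Lambda$ is nondecreasing in $v$. By \eqref{eq:cases} it is at most $8\gamma-\ip{\bar b}x$ for $v\ge3$, and hence for all $v$. Integrating gives the claim.
\end{proof}

\subsection{Adding decoys}

We next combine many copies of $\ell$ without losing regularity. Call a family of vectors \emph{incoherent} if their norms are at most $1$ and their pairwise inner products are at most $\Delta$ in absolute value. Let $(c^k)_{k\in[K]}$ and $(e^k)_{k\in[K]}$ be incoherent families in $\R^n$, and let $\norm b\le2$. For $w=(x,y)\in\R^n\times\R^n$, set
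\[
q_k(w)=\big(\ip{c^k}x,\ip{e^k}y\big),\qquad L(w)=\{k\in[K]:\norm{q_k(w)}\ge\delta\}.
\]
Fix a $C^\infty$ function $\omega_1:\R^2\to[0,\infty)$ that vanishes for $\norm q\le1$ and equals $\norm q^2$ for $\norm q\ge2$. Let $\omega(q)=\delta^2\omega_1(q/\delta)$. For $J\subseteq[K]$, define
\begin{equation}\label{eq:H}
H_J(w)=\frac{\sum_{k\in J}\omega(q_k(w))\,\ell(\ip bx,q_k(w))}{\sum_{k\in J}\omega(q_k(w))},
\end{equation}
with $H_J(w)=0$ if the denominator vanishes.

\begin{lemma}\label{lem:decoy}
The function $H_J$ is $C^\infty$, and for $\norm w\le1$:
\begin{enumerate}[label=(\roman*),nosep]
\item $|L(w)|\le2/\delta^2$, and $H_J=H_{J'}$ near $w$ whenever $J\cap L(w)=J'\cap L(w)$;
\item $H_{\{k\}}(w)=\ell(\ip bx,q_k(w))$, and $|H_J(w)|\le3\max_{k\in J}|\ip{e^k}y|$ for nonempty $J$;
\item $\norm{\nabla H_J(w)}=O(1)$ and $\norm{\nabla^2H_J(w)}=O(\tau)$.
\end{enumerate}
\end{lemma}

The proof is a computation with the product rule, and appears in Appendix~\ref{app:decoy}.

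\section{Lower Bounds under Noisy Feedback}

We first work on the unit ball $W\subset\R^n\times\R^n$ and rescale at the end. Fix $0<\sigma\le1/100$ and $1\le\rho\le T^{1/3}/100$. We apply Section~\ref{sec:tools} with
\[
\epsilon=\sqrt{\rho/T},\qquad\gamma=\epsilon/100,\qquad\tau=\rho/\sigma^2 .
\]
For a small universal constant $c_0\le1$ and a large universal constant $C_0$, let
\[
\pi=c_0\delta^3,\qquad K=\lceil\pi^{-T-1}\rceil,\qquad n=\lceil C_0\Delta^{-2}\log(KT/\pi)\rceil .
\]
Since $\delta^{-2}=4\cdot10^4\rho T/\sigma^4$, we have $n=O(\rho^2T^3\sigma^{-8}\log(T/\sigma))$, and
\begin{equation}\label{eq:params}
T\Delta\le\tfrac1{100},\qquad\delta\le\min\{10^{-6}\epsilon,\sigma^2\},\qquad n\ge\max\{\tau^2,2T/\sigma^2\}.
\end{equation}

\subsection{The hard instances}

Let $k^*$ be uniform in $[K]$. For $i\in[T]$ and $k\in[K]$, let $\xi_i^k,g_i^k\sim N(0,I_n/n)$, all independent. Write $\bar\xi^k=\frac1T\sum_i\xi_i^k$, and define
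\begin{equation}\label{eq:bc}
\begin{aligned}
b_i&=\xi_i^{k^*}+(\sqrt\rho-1)\,\bar\xi^{k^*}+\sigma g_i^{k^*},\\
c_i^k&=\sigma^2\big(\xi_i^k+(1/\sqrt\rho-1)\,\bar\xi^k\big)-\sigma g_i^k .
\end{aligned}
\end{equation}
Independently for each $i$, let $J_i\subseteq[K]$ contain $k^*$, and contain each other index independently with probability $\pi$. We call this experiment the \emph{Gaussian model}.

Assumption~\ref{a:reg} must hold surely, so we truncate this model. Call a family of vectors \emph{regular} if its Gram matrix is entrywise within $\Delta$ of the identity. For large enough $C_0$, Gaussian concentration and a union bound give three facts.
\begin{enumerate}[label=(G\arabic*),nosep]
\item The family of all $2KT$ vectors $\xi_i^k,g_i^k$ is regular with probability at least $1-\pi$.
\item Appending an $N(0,I_n/n)$ vector to a fixed regular family of at most $2KT$ vectors keeps it regular with probability at least $1/2$.
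\item There is an incoherent family of unit vectors $e^1,\dots,e^K\in\R^n$. We fix one.
\end{enumerate}

An \emph{instance} consists of $k^*$ and all the vectors $\xi_i^k,g_i^k$ except $g_1^{k^*},\dots,g_T^{k^*}$. We draw it as above, conditioned on these vectors being regular. Given the instance, a sample from $\D_i$ is produced as follows. Draw $J_i$. Draw $g_i^{k^*}\sim N(0,I_n/n)$, conditioned on the family staying regular when this one vector is appended. Then output
\[
h(w)=\epsilon\norm w^2-\ip{b_i}x+H_{J_i}(w),
\]
where $H_{J_i}$ is given by \eqref{eq:H} with $b=b_i$ and $c^k=c_i^k$. The feedback noise thus consists of $g_i^{k^*}$ and $J_i$.

\begin{lemma}\label{lem:instance}
In every instance, the feedback functions are $O(1)$-Lipschitz and $O(\tau)$-smooth, and their gradients have variance $O(\sigma^2)$ at each point. The average loss $F$ is $(\epsilon/2)$-strongly convex, and $\min_WF\le-0.29\,\epsilon$.
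\end{lemma}
\begin{proof}
We drop the superscript $k^*$, and let $\bar b=\sqrt\rho\,\bar\xi$.

\emph{Regularity.} By \eqref{eq:params}, the Gram matrix of $\xi_1,\dots,\xi_T$ has eigenvalues in $[0.99,1.01]$. Hence $\norm{\bar b}^2\in[0.99,1.01]\,\epsilon^2$ and $\norm{b_i}\le2$. For fixed $i$, the vectors $c_i^k$ are combinations of disjoint parts of a regular family, with coefficients of $\ell_1$ norm at most $2\sigma^2+\sigma\le1/2$. They are therefore incoherent. Lemma~\ref{lem:decoy}(iii) now gives the Lipschitz and smoothness bounds.

\emph{Removing the decoys.} Let $h^\circ$ and $F^\circ$ be obtained from $h$ and $F$ by replacing every $J_i$ with $\{k^*\}$. Fix $w$, $i$ and $g_i$. By Lemma~\ref{lem:decoy}(i), $h=h^\circ$ near $w$ except with probability $2\pi/\delta^2=2c_0\delta$. Thus $|F-F^\circ|$ and $\norm{\nabla^2F-\nabla^2F^\circ}$ are $O(c_0\delta\tau)=O(c_0\epsilon)$ throughout $W$. We choose $c_0$ so that both are at most $\epsilon/200$.

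\emph{Convexity.} Let $(b,c)=(b_i,c_i)$, with $i$ uniform and $g_i$ random. The law of $g_i$ is symmetric, so \eqref{eq:bc} gives $\E b=\tau\E c=\bar b$. By (G2), $\E\ip{g_i}x^2\le2\norm x^2/n$. Shrinking the mean of the numbers $\ip{\xi_i}x$ by the factor $1/\sqrt\rho$ cannot increase their sum of squares. Therefore
\[
\E\ip{\tau c}x^2\le\frac{\rho^2}T\sum_i\ip{\xi_i}x^2+\frac{2\rho^2}{\sigma^2n}\norm x^2\le\nu\norm x^2,\qquad\text{where }\nu=\frac{3\rho^2}T .
\]
Here $\nu=3\epsilon\sqrt{\rho^3/T}\le\gamma/2$ by the restriction on $\rho$. So Lemma~\ref{lem:avg} applies to the last term of
\begin{equation}\label{eq:F0}
F^\circ(w)=\epsilon\norm w^2-\ip{\bar b}x+\bar\ell(x,\ip ey).
\end{equation}
Since $3\nu/(\gamma\tau)=900\sigma^2\epsilon\le0.09\epsilon$, we get $\nabla^2F^\circ\succeq(2-1.01-0.09)\epsilon I$. Hence $\nabla^2F\succeq(\epsilon/2)I$.

\emph{The minimum.} Take $x=\frac23\bar b/\norm{\bar b}$ and $y=\frac13e$. By Lemma~\ref{lem:avg}(ii),
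\[
F(w)\le\tfrac59\epsilon-\tfrac23\norm{\bar b}+\tfrac13\big(8\gamma-\tfrac23\norm{\bar b}\big)+\tfrac{\epsilon}{200}\le-0.29\,\epsilon .
\]

\emph{The variance.} We have $\nabla h^\circ(w)=2\epsilon w+\big((\ell_a-1)b_i+\ell_sc_i,\ \ell_re\big)$. Setting $g_i=0$ moves $b_i$ and $c_i$ by $O(\sigma)$, and moves the arguments of $\ell$ by $O(\sigma|\ip{g_i}x|)$. By Lemma~\ref{lem:reg}, $\nabla h^\circ(w)$ is therefore within $O(\sigma+\sigma\tau|\ip{g_i}x|)$ of a deterministic vector. Including the decoys, the variance of $\nabla h(w)$ is $O(\sigma^2+\sigma^2\tau^2/n+\delta)$, which is $O(\sigma^2)$ by \eqref{eq:params}.
\end{proof}

\subsection{Regret on the hard instances}

It remains to show that no learner can find $k^*$, and that without it the loss cannot be much below $-\epsilon/4$.

\begin{lemma}\label{lem:blind}
In expectation over the random instance and the game, every learner has $\E f(w_t;z_t)\ge-0.26\,\epsilon$ in every round $t$. Moreover, every $\hat w\in W$ computed from $h_1,\dots,h_T$ has $\E F(\hat w)\ge-0.26\,\epsilon$.
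\end{lemma}
\begin{proof}
Condition on the learner's internal randomness and on the order. By symmetry we may assume $z_t=t$. In round $t$ we reveal the data $(b_t,(c_t^k)_{k\in[K]},J_t)$. These determine $h_t$, so this only helps the learner. Its decisions are now $W$-valued functions of the data, which we extend arbitrarily to all possible data.

Implement the conditionings by rejection sampling, so that the first attempts form a sample of the Gaussian model. By (G1), the true and Gaussian models coincide except with probability $\pi$. We analyze the Gaussian model first.

\emph{The vectors carry no information about $k^*$.} Fix $k^*$, and let $M=I_T+(\sqrt\rho-1)\mathbf 1\mathbf 1^{\mathsf T}/T$. In any one coordinate of $\R^n$, the sequences $(b_i)_i$ and $(c_i^{k^*})_i$ have the form
\[
M\xi+\sigma g\qquad\text{and}\qquad\sigma^2M^{-1}\xi-\sigma g,
\]
with $\xi,g\sim N(0,I_T/n)$ independent. Their cross-covariance is $(\sigma^2MM^{-1}-\sigma^2I_T)/n=0$, so they are independent. Hence the $K+1$ sequences $(b_i)_i,(c_i^1)_i,\dots,(c_i^K)_i$ are mutually independent, with laws that do not depend on $k^*$. In particular, they are independent of $(k^*,J_1,\dots,J_T)$.

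\emph{The sets carry too little.} For $\norm y\le1$, let $B(y)=\{k:|\ip{e^k}y|\ge\delta\}$. By Lemma~\ref{lem:decoy}(i), $|B(y)|\le2/\delta^2$. Let $\Pr_0$ be the law of the data when \emph{every} index enters each $J_i$ with probability $\pi$. The law of the data given $k^*=k$ is $\Pr_0$ conditioned on the event $k\in\bigcap_iJ_i$, which has probability $\pi^T$. So for any function $y$ of all the data,
\begin{equation}\label{eq:hide}
\Pr\big(k^*\in B(y)\big)\le\frac1K\sum_k\frac{\Pr_0(k\in B(y))}{\pi^T}\le\frac{2}{\delta^2K\pi^T}\le2\delta .
\end{equation}
Write $w_t=(x_t,y_t)$. Given $k^*$, the set $J_t$ is independent of $y_t$. Hence $J_t$ meets $B(y_t)$ with probability at most $2\delta+2\pi/\delta^2\le4\delta$.

\emph{The first block alone gains at most $\epsilon/4$.} In each coordinate, $(b_i)_i$ has covariance
\[
\big((1+\sigma^2)I_T+(\rho-1)\mathbf 1\mathbf 1^{\mathsf T}/T\big)/n .
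\]
We may therefore represent $b_i=\mu+\zeta_i$, where $\mu,\zeta_1,\dots,\zeta_T$ are independent centered Gaussians, independent of the other data, and $\E\norm\mu^2=(\rho-1)/T\le\epsilon^2$. Let $X_t=\epsilon\norm{x_t}^2-\ip{b_t}{x_t}$. Since $\zeta_t$ is independent of $x_t$,
\[
\E X_t=\E\big[\epsilon\norm{x_t}^2-\ip\mu{x_t}\big]\ge-\frac{\E\norm\mu^2}{4\epsilon}\ge-\frac\epsilon4 .
\]

\emph{Back to the true model.} In both models $\E X_t^2\le9$. By Cauchy--Schwarz, passing to the true model changes $\E X_t$ by at most $6\sqrt\pi\le6\delta$. It changes probabilities by at most $\pi\le\delta$. Lemma~\ref{lem:decoy}(ii) then gives $\E|H_{J_t}(w_t)|\le3\delta+3\cdot5\delta$. Given the instance, $h_t$ is independent of $w_t$, and so
\[
\E f(w_t;z_t)=\E h_t(w_t)\ge-\epsilon/4-24\delta\ge-0.26\,\epsilon .
\]
Finally, for $\hat w=(\hat x,\hat y)$, equation \eqref{eq:F0} and Lemma~\ref{lem:reg} give
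\[
F(\hat w)\ge-\frac{\norm{\bar b}^2}{4\epsilon}-3|\ip{e^{k^*}}{\hat y}|-\frac\epsilon{200}.
\]
By \eqref{eq:hide}, the expectation of the right side is at least $-0.2575\epsilon-12\delta\ge-0.26\epsilon$.
\end{proof}

The two lemmas combine to give our main theorem.

\begin{theorem}\label{thm:lower}
Let $T\ge2$, $G>0$, $\beta\in[0,\infty]$ and $\sigma\in(0,1]$. In each case below there is a Euclidean ball $W$ of dimension $\mathrm{poly}(T/\sigma)$ on which every learner has the stated regret on some instance satisfying Assumptions~\ref{a:reg}--\ref{a:noise}.
\begin{enumerate}[label=(\roman*)]
\item For $\lambda=0$ and any prescribed diameter $D$,
\[
\Reg_T=\Omega\Big(GD\Big(\sqrt T+\min\big\{\sigma\sqrt{\beta DT/G},\;T^{2/3}\big\}\Big)\Big).
\]
\item For any $0<\lambda\le\beta$,
\[
\Reg_T=\Omega\Big(\frac{G^2}\lambda\Big(\log T+\min\big\{\sigma^4\kappa^2/T,\;T^{1/3}\big\}\Big)\Big).
\]
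\end{enumerate}
\end{theorem}
\begin{proof}
The first term of each bound is classical and needs no noise. I.i.d.\ losses $\pm Gw$ on an interval of length $D$ force regret $\Omega(GD\sqrt T)$ \citep{hazan2016}. I.i.d.\ losses $\frac\lambda2(w-z)^2$ on $[0,G/\lambda]$, with $z\in\{0,G/\lambda\}$ of unknown bias, force regret $\Omega((G^2/\lambda)\log T)$ \citep{hazan2014}. Conditioned on its multiset of values, an i.i.d.\ sequence is in random order, so both bounds apply here. It suffices to prove the second terms separately, and we may assume $\sigma\le1/100$.

By Lemmas~\ref{lem:instance} and~\ref{lem:blind}, every learner has regret at least $0.03\,\epsilon T=0.03\sqrt{\rho T}$ on some instance. Let $C$ be a universal constant such that the first three bounds of Lemma~\ref{lem:instance} are at most $C$, $C\tau$ and $C^2\sigma^2$. Replace each $h$ by $(GR/C)\,h(w/R)$, on the ball of radius $R$. The new instances are $G$-Lipschitz with noise level $\sigma$, and they have
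\[
\text{smoothness }\frac{G\rho}{R\sigma^2},\qquad\text{strong convexity }\frac{G\epsilon}{2CR},\qquad\text{regret }\Omega\big(GR\sqrt{\rho T}\big).
\]
For (i), take $R=D/2$ and $\rho=\min\{\sigma^2\beta D/(2G),\,T^{1/3}/100\}$.

For (ii), take $R=G\epsilon/(2C\lambda)$. The smoothness becomes $2C\lambda\sqrt{\rho T}/\sigma^2$, and the regret becomes $\Omega(\rho G^2/\lambda)$. Now take $\rho=\min\{\sigma^4\kappa^2/(4C^2T),\,T^{1/3}/100\}$.

In either case, if the chosen $\rho$ is less than $1$, then the second term is at most a constant times the first, and there is nothing more to prove.
\end{proof}

\section{Matching Upper Bounds}

In this section we assume only Assumptions~\ref{a:reg} and~\ref{a:cvx}, so the noise level is arbitrary.

\subsection{Stability with noisy feedback}

We use the following form of the stability argument of \citet[Lemmas 1 and 2]{sherman2021}. Its proof needs only that the pairs $(z_t,h_t)$ are exchangeable.

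\begin{lemma}\label{lem:stab}
Let $k<T$, and let $\mathcal A$ be a symmetric map from $k$ functions to $W$. Put $w=\mathcal A(h_1,\dots,h_k)$ and $w'=\mathcal A(h_2,\dots,h_{k+1})$. For bounded $\psi:W\times[T]\to\R$, let $\Psi=\frac1T\sum_z\psi(\cdot;z)$. Then
\[
\E\big[\psi(w;z_{k+1})-\Psi(w)\big]=\frac kT\,\E\big[\psi(w';z_1)-\psi(w;z_1)\big].
\]
\end{lemma}
\begin{proof}
Write $\Psi(w)=\frac1T\sum_t\psi(w;z_t)$. Each of the first $k$ summands has mean $\E\psi(w;z_1)$. Each of the others has mean $\E\psi(w;z_{k+1})$, and swapping rounds $1$ and $k+1$ shows that this equals $\E\psi(w';z_1)$.
\end{proof}

\subsection{Symmetrized SGD}

We define a point $w(S)$ for every set $S$ of past rounds. Fix $w(\emptyset)\in W$. For $S\ne\emptyset$, let
\begin{equation}\label{eq:sym}
u_j(S)=\Pi\Big(w(S\setminus\{j\})-\eta_{|S|}\nabla h_j\big(w(S\setminus\{j\})\big)\Big),\qquad w(S)=\frac1{|S|}\sum_{j\in S}u_j(S).
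\end{equation}

\begin{algorithm}[ht]
\caption{Symmetrized SGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} stopping round $m\le T$, step sizes $\eta_1,\dots,\eta_m$
\FOR{$t=1$ to $m$}
\STATE Play $w([t-1])$, computed by \eqref{eq:sym}, and store $h_t$
\ENDFOR
\STATE Draw $k\in\{0,\dots,m-1\}$ with probability proportional to $1/\eta_{k+1}$
\STATE Play $w([k])$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

Let $D_k^2=\E\norm{w([k])-w^*}^2$ and $r_k=\E[f(w([k]);z_{k+1})-f(w^*;z_{k+1})]$. By exchangeability, $r_k$ is the expected regret of playing $w([k])$ in any round after round $k$.

\begin{lemma}\label{lem:step}
For $0\le k<m$ and $\eta=\eta_{k+1}$,
\[
r_k\le\frac{D_k^2-D_{k+1}^2}{2\eta}-\frac\lambda2D_k^2+33\eta G^2+E_k,\qquad\text{where }E_k=\min\Big\{8\eta\Big(\frac{\beta kD_k}T\Big)^2,\ \frac{4GkD_k}T\Big\}.
\]
The first entry of the minimum is omitted if $\beta=\infty$.
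\end{lemma}
\begin{proof}
Let $w=w([k])$, $w'=w(\{2,\dots,k+1\})$ and $\iota^2=\E\norm{w-w'}^2$. Define
\[
\psi(v;z)=f(v;z)-f(w^*;z)-\ip{\nabla f(v;z)}{v-w^*}.
\]
Strong convexity of $F$ gives $\Psi(v)\le-\frac\lambda2\norm{v-w^*}^2$. Assumption~\ref{a:reg} gives
\[
|\psi(v;z)|\le2G\norm{v-w^*},\qquad|\psi(v;z)-\psi(v';z)|\le\big(2G+\beta\norm{v-w^*}\big)\norm{v-v'} .
\]
Let $\Gamma=\E\ip{\nabla h_{k+1}(w)}{w-w^*}$. The feedback is unbiased, so $r_k=\Gamma+\E\psi(w;z_{k+1})$. By Lemma~\ref{lem:stab} and Cauchy--Schwarz,
\begin{equation}\label{eq:bias}
r_k\le\Gamma-\frac\lambda2D_k^2+\frac kT\min\big\{(2G+\beta D_k)\,\iota,\ 4GD_k\big\}.
\end{equation}

Next, write $u_j=u_j([k+1])$. These points are exchangeable and their average is $w([k+1])$. Expanding the square gives
\[
D_{k+1}^2=\E\norm{u_{k+1}-w^*}^2-\frac k{2(k+1)}\E\norm{u_1-u_{k+1}}^2 .
\]
The first term is at most $D_k^2-2\eta\Gamma+\eta^2G^2$. The points $u_{k+1}$ and $u_1$ lie within $\eta G$ of $w$ and $w'$ respectively, so $\E\norm{u_1-u_{k+1}}^2\ge\iota^2/2-4\eta^2G^2$. The coefficient $k/(2k+2)$ is at least $1/4$ if $k\ge1$, while $\iota=0$ if $k=0$. In both cases,
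\[
\Gamma\le\frac{D_k^2-D_{k+1}^2}{2\eta}+\eta G^2-\frac{\iota^2}{16\eta}.
\]
Substitute this into \eqref{eq:bias}. The second entry of $E_k$ follows by dropping $-\iota^2/(16\eta)$. The first follows from
\[
\frac kT(2G+\beta D_k)\,\iota-\frac{\iota^2}{16\eta}\le4\eta\frac{k^2}{T^2}(2G+\beta D_k)^2\le32\eta G^2+8\eta\Big(\frac{\beta kD_k}T\Big)^2.\qedhere
\]
\end{proof}

We now choose $m$ as large as we can while $E_k$ remains comparable to the usual terms of SGD.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}[label=(\roman*)]
\item With $m=\lceil\max\{T/(1+\beta D/G),\,T^{2/3}\}\rceil$ and $\eta_k=D/(G\sqrt m)$,
\[
\Reg_T\le42\,GD\min\big\{\sqrt{(1+\beta D/G)T},\ T^{2/3}\big\}.
\]
\item If $\lambda>0$, then with $m=\min\{T,\lceil\max\{T^2/(128\kappa^2),\,T^{2/3}\}\rceil\}$ and $\eta_k=4/(\lambda k)$,
\[
\Reg_T=O\Big(\frac{G^2}\lambda\Big(\log T+\min\big\{\kappa^2/T,\ T^{1/3}\big\}\Big)\Big).
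\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We first check that $E_k\le8\eta G^2$ for $k<m$. If the maximum defining $m$ is attained by its first entry, then $\beta kD_k/T\le G$. Otherwise $k\le T^{2/3}$ and $m\le2T^{2/3}$, so $4GkD_k/T\le4GDT^{-1/3}\le8\eta G^2$. Summing Lemma~\ref{lem:step} gives
\[
\sum_{k<m}r_k\le\frac{D^2}{2\eta}+41m\eta G^2\le42\,GD\sqrt m .
\]
The claim follows since $\Reg_T=\frac Tm\sum_{k<m}r_k$.

(ii) We check that $E_k\le\frac\lambda4D_k^2+8\eta_{k+1}G^2$ for $k<m$. If $k\le T^2/(128\kappa^2)$, the first entry of $E_k$ is at most $32\lambda\kappa^2kD_k^2/T^2\le\frac\lambda4D_k^2$. Otherwise $1\le k\le T^{2/3}$, so $k^2/T^2\le2/(k+1)$, and
\[
\frac{4GkD_k}T\le\frac\lambda4D_k^2+\frac{16G^2k^2}{\lambda T^2}\le\frac\lambda4D_k^2+8\eta_{k+1}G^2 .
\]
Lemma~\ref{lem:step} now yields
\[
r_k\le\frac\lambda8\big((k-1)D_k^2-(k+1)D_{k+1}^2\big)+\frac{164\,G^2}{\lambda(k+1)} .
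\]
When we sum over $k<m$, with weights $1$ or with weights $k+1$, every $D_k^2$ receives a nonpositive coefficient. Therefore
\[
\sum_{k<m}r_k\le\frac{164\,G^2}\lambda(1+\log m),\qquad\sum_{k<m}\frac{2(k+1)}{m(m+1)}\,r_k\le\frac{328\,G^2}{\lambda m}.
\]
The first sum is the regret of the first $m$ rounds, and the second is the regret of each later round. To finish, note that $T/m\le1+\min\{128\kappa^2/T,T^{1/3}\}$.
\end{proof}

The second entry of $E_k$ does not need symmetrization. For any $w$ computed from $h_1,\dots,h_k$,
\[
\E[\psi(w;z_{k+1})-\Psi(w)]=\frac1T\sum_{t\le k}\E[\psi(w;z_{k+1})-\psi(w;z_t)]\le\frac{4Gk}T\,\E\norm{w-w^*}.
\]
So with $m=\lceil T^{2/3}\rceil$, the rates $T^{2/3}$ and $T^{1/3}$ also hold when $w([k])$ is replaced by the $k$th iterate of ordinary SGD. Thus, for Lipschitz losses with any positive noise level, a single early-stopped pass is minimax optimal, and storing past losses improves the regret by at most a constant factor.

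\subsection{The offline case}

The same arguments give the rate of optimization from independent samples that are not identically distributed.

\begin{corollary}\label{cor:offline}
Suppose we are given one independent sample from each of $\D_1,\dots,\D_T$, where Assumption~\ref{a:reg} holds and $F$ is convex. Over all dimensions and all domains of diameter at most $D$, the minimax value of $\E F(\hat w)-F(w^*)$ is
\[
\Theta\Big(GD\min\Big\{\sqrt{(1+\beta D/G)/T},\ T^{-1/3}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
The bound $\Omega(GD/\sqrt T)$ already holds for i.i.d.\ linear losses \citep{nemirovski1983}. The rest of the lower bound follows from Lemma~\ref{lem:instance} and the second claim of Lemma~\ref{lem:blind}, with $\sigma=1/100$, after rescaling as in Theorem~\ref{thm:lower}(i).

For the upper bound, shuffle the samples and output the final point of Algorithm~\ref{alg}. In Lemma~\ref{lem:step}, use $\psi(v;z)=F(v)-F(w^*)-\ip{\nabla f(v;z)}{v-w^*}$ instead. This has the same average $\Psi$ and obeys the same two estimates. So the lemma holds with $r_k$ replaced by $\E F(w([k]))-F(w^*)$, and the proof of Theorem~\ref{thm:upper}(i) bounds the excess risk by $42GD/\sqrt m$.
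\end{proof}

\appendix

\section{Regularity of the decoys}\label{app:decoy}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Where the denominator of \eqref{eq:H} is less than $4\delta^2$, every $k\in J$ has $\norm{q_k}<2\delta$, so $H_J=0$ by Lemma~\ref{lem:reg}. Where it is positive, $H_J$ is a quotient of smooth functions. These two open sets cover the space, so $H_J$ is $C^\infty$.

(i) Let $I\subseteq[K]$ have $|I|\le1/\Delta=3/\delta^2$. The Gram matrices of $(c^k)_{k\in I}$ and $(e^k)_{k\in I}$ have norm at most $1+|I|\Delta\le2$. Hence
\begin{equation}\label{eq:frame}
\sum_{k\in I}\norm{q_k(w')}^2\le2\norm{w'}^2\qquad\text{for all }w'.
\end{equation}
If $|L(w)|>2/\delta^2$, a subset of $L(w)$ of size $\lfloor2/\delta^2\rfloor+1$ would violate \eqref{eq:frame} at $w'=w$. Indices outside $L(w)$ have weight zero near $w$, which gives the second claim.

(ii) If $\omega(q)=0$, then $\norm q<2\delta$ and $\ell(a,q)=0$. So the formula for $H_{\{k\}}$ holds everywhere. In general, $H_J$ is zero or a weighted average of values of $\ell$, and $|\ell(a,s,r)|\le3|r|$.

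(iii) Write $\ell(a,q)=\varphi_0(q)+a\varphi_1(q)$, and let $\varphi\in\{\varphi_0,\varphi_1\}$. By Lemma~\ref{lem:reg}, $\varphi$ vanishes for $\norm q\le2\delta$, and has gradient $O(1)$ and Hessian $O(\tau)$. Consequently
\[
\norm{\nabla^j\varphi(q)}=O(\norm q^{1-j})\ \ (j=0,1),\qquad\norm{\nabla^j\varphi(q)}=O(\tau\norm q^{2-j})\ \ (j=0,1,2).
\]
Let $I=J\cap L(w)$. As functions of free variables $(q_k)_{k\in I}$, define
\[
P=\sum_{k\in I}\omega(q_k)\varphi(q_k)=\sum_{k\in I}\norm{q_k}^2\varphi(q_k),\qquad N^2=\sum_{k\in I}\omega(q_k),\qquad Q_\varphi=P/N^2 .
\]
As above, $Q_\varphi$ vanishes near points with $N=0$, so assume $N>0$. Only indices with $\norm{q_k}\ge2\delta$ contribute to $P$ and its derivatives, and these satisfy $\sum\norm{q_k}^2\le N^2$. The Hessian of $P$ is block diagonal. It follows that
\[
\norm{\nabla^jP}=O(N^{3-j})\ \ (j=0,1),\qquad\norm{\nabla^jP}=O(\tau N^{4-j})\ \ (j=0,1,2).
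\]
The function $\omega$ is nonnegative with Hessian $O(1)$, so $\norm{\nabla\omega}^2=O(\omega)$. Thus $\norm{\nabla(N^2)}=O(N)$ and $\norm{\nabla^2(N^2)}=O(1)$, which give $\norm{\nabla^j(N^{-2})}=O(N^{-2-j})$ for $j\le2$. By the product rule, $\norm{\nabla Q_\varphi}=O(1)$ and $\norm{\nabla^2Q_\varphi}=O(\tau)$.

Near $w$, we have $H_J=Q_{\varphi_0}+\ip bx\,Q_{\varphi_1}$, where both $Q$'s are composed with the linear map $(q_k)_{k\in I}$. This map has norm at most $\sqrt2$ by \eqref{eq:frame}. Also $\norm b\le2$, and $|Q_{\varphi_1}|\le1$ at $w$ because $|\ell_a|\le|r|$. The chain and product rules complete the proof.
\end{proof}

\section{Exact feedback}\label{app:exact}

Here we justify the remaining entry of Table~\ref{tab}. The argument combines the sampling rule of \citet{sherman2021} with the stability of bagging \citep{soloff2024}.

\begin{proposition}
If $h_t=f(\cdot;z_t)$ for all $t$, then even for $\beta=\infty$ there is a learner with regret $O(GD\sqrt T)$. If $\lambda>0$, there is one with regret $O((G^2/\lambda)\log T)$.
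\end{proposition}
\begin{proof}
Fix $k<T$. For each $t\le k$, output a uniformly random one of $z_1,\dots,z_{t-1}$ with probability $(t-1)/T$, and output $z_t$ otherwise. The outputs are i.i.d.\ uniform on $[T]$ \citep[Lemma 6]{sherman2021}. Averaged SGD on them returns a point $v$ whose excess risk $e_k=\E F(v)-F(w^*)$ is $O(GD/\sqrt k)$, or $O(G^2/(\lambda k))$ if $\lambda>0$ \citep[Theorems 6.1 and 6.2]{bubeck2015}. Let $V=\E\norm{v-w^*}^2$. Then $V\le D^2$, and $V\le2e_k/\lambda$ if $\lambda>0$.

For $k\le j\le T$, let $v_j$ be the average of $v$ over its internal randomness and over all ordered choices of $k$ inputs from $h_1,\dots,h_j$. Equivalently, $v_j$ is the conditional expectation of $v$ given $z_{j+1},\dots,z_T$. Thus $(v_j)$ is a reverse martingale, and
\[
\sum_{j=k}^{T-1}\E\norm{v_j-v_{j+1}}^2\le V .
\]
By Jensen's inequality, $\E F(v_j)-F(w^*)\le e_k$. Apply Lemma~\ref{lem:stab} with $w=v_j$ and $\psi=f$. The points $w$ and $w'$ have the same expected distance from $v_{j+1}$, so
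\[
\E[f(v_j;z_{j+1})-F(v_j)]\le2G\,\E\norm{v_j-v_{j+1}} .
\]
Play $v_j$ in round $j+1$ for $k\le j<\min\{2k,T\}$. By Cauchy--Schwarz, these rounds cost at most $ke_k+2G\sqrt{kV}$, which is $O(GD\sqrt k)$, or $O(G^2/\lambda)$ if $\lambda>0$. Now sum over $k=1,2,4,\dots$. The first round costs at most $GD$, and at most $G^2/(2\lambda)$ if $\lambda>0$.
\end{proof}

\end{document}
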